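# Optimization under the KL Condition Captures Statistical Query Learning and Is Exponentially More Powerful than Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private algorithms attain fast rates on non-convex losses that satisfy the Kurdyka–Łojasiewicz (KL) condition. We determine which learning problems can be posed as the minimization of such a loss. Up to polynomial factors, they are exactly the problems solvable with statistical queries (SQ). Every SQ algorithm with excess risk $\alpha$ can be compiled into a smooth loss of polynomial dimension whose population and empirical risks satisfy the Polyak–Łojasiewicz (PL) inequality on all of $\mathbb R^d$, with polynomial constants and additive slack $10\alpha$. If a known threshold separates the best solution from all others, the slack can be removed and the minimizer is unique. In particular, noisy gradient descent privately solves every SQ-solvable problem from any initialization.

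Convex losses are exponentially weaker. We give a noiseless classification problem on $O(m)$ bits that has an exact PL formulation of size $\mathrm{poly}(m)$. Every convex formulation of it, with any loss and any rule for turning parameters into predictions, needs size $2^{\Omega(m)}$ to beat random guessing by $1/m$.

## 1 Introduction

Guarantees for non-convex optimization usually begin with an assumption on the landscape. A common one is the $(\gamma,\kappa)$-KL condition,
$$F(w)-\min F\le\gamma^\kappa\|\nabla F(w)\|^\kappa,$$
whose case $\kappa=2$ is the PL condition. Menart, Ullah, Arora, Bassily and Guzmán [MUABG24] showed that, for smooth or weakly convex losses, it yields excess empirical risk $\tilde O((\sqrt d/(n\sqrt\rho))^\kappa)$ under $\rho$-zero-concentrated differential privacy. Their aim was to enlarge the class of models that can be trained privately.

A larger class of losses need not solve a larger class of problems. A KL loss might be only an awkward parameterization of a task that also has a convex loss. The condition also looks restrictive, since it excludes every suboptimal local minimum and saddle point. This leaves two questions.

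*Which learning problems admit a KL loss? Does any of them fail to admit a convex loss?*

We answer both, allowing the designer to choose the parameterization, the loss, and the map from parameters to solutions.

### 1.1 Contributions

**KL optimization is equivalent to SQ learning.** From any SQ algorithm with excess risk $\alpha$, we construct a smooth loss and a decoder such that, at every $w\in\mathbb R^d$,
$$\text{risk of the decoded solution}\ \le\ F(w)\ \le\ \text{optimal risk}+10\alpha+\gamma^2\|\nabla F(w)\|^2.$$
The dimension, smoothness and $\gamma$ are polynomial (Theorem 1). The converse follows from gradient descent (Proposition 1). The theorem applies, for example, to distribution-free learning of halfspaces over the Boolean cube with random classification noise and no margin [BFKV98].

**The exact PL condition for gapped problems.** If a known threshold separates one solution from the rest, we obtain the classical PL inequality with a unique minimizer (Theorem 2).

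**An exponential separation from convexity.** We exhibit a gapped, SQ-learnable concept class with no convex formulation of size $2^{m/25}$ (Theorem 3). To our knowledge, this is the first exponential lower bound in the input length against arbitrary convex losses and decoders for a class that is efficiently SQ-learnable.

Bounded convex problems of polynomial dimension are SQ-solvable [FGV17]. SQ algorithms can be made private [BDMN05], while parities are privately learnable [KLNRS11] but not SQ-learnable [Kea98]. At polynomial scale we therefore obtain
$$\text{convex}\ \subsetneq\ \text{KL}\ =\ \text{SQ}\ \subsetneq\ \text{privately learnable}.$$

These results concern expressive power. The polynomials are large, and we do not improve the private sample complexity of any particular task. The compiled loss may take exponential time to evaluate. For efficient SQ algorithms with binary labels and a fixed input marginal, it can be evaluated in polynomial time (Appendix C).

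### 1.2 Related Work

Private optimization under the PL and KL conditions is studied in [WYX17, MUABG24, LUW24], where the loss is given. The work [BCR26] describes the structure of smooth PL functions, and [FWBH26] studies benign landscapes that coexist with worst-case hardness.

The closest precedents for Theorem 1 are [AKMSS21] and [Fel12]. The first simulates SQ algorithms by gradient descent on a purpose-built network from a prescribed initialization. The second converts SQ learning under a fixed distribution into monotone discrete local search. Neither gives a smooth landscape free of bad stationary points.

Our construction uses several existing ideas. Running an SQ algorithm on a model distribution until a query refutes the model comes from [Fel12, Fel17], and is related to private multiplicative weights [HR10]. Randomly shifted rounding comes from replicability [ILPS22], and nets of small datasets from [BLR13]. Our use of homogeneity is related to [HV17].

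Lower bounds for linear and kernel methods [BES02, KMS20, ABM22] restrict the form of the predictor. Those of [FGV17] cover general convex losses, but follow from SQ hardness and so cannot separate convexity from KL. The work [CMW25] bounds the dimension of reductions to convex optimization in terms of VC-type parameters. Our hard class iterates the masked parity of [KLNRS11]. Its analysis turns relative smoothness [BBT17, LFN18] and statistical preconditioning [HXBBM20] into a lower bound.

## 2 Preliminaries

**Learning problems.** A problem consists of a finite data domain $\mathcal X$, a finite solution set $\mathcal C$, a cost $\ell:\mathcal C\times\mathcal X\to[0,1]$, and a family $\mathcal P$ of distributions on $\mathcal X$. Write
$$Pq=\mathbb E_{x\sim P}q(x),\qquad R_P(c)=P\ell(c;\cdot),\qquad \mathrm{opt}_P=\min_cR_P(c).$$
We extend $R_P$ linearly to distributions over $\mathcal C$. A dataset $S$ is identified with its empirical distribution.

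**Statistical queries.** A query is a function $q:\mathcal X\to[-1,1]$. An oracle of tolerance $\tau$ may return any number within $\tau$ of $Pq$. A problem is *SQ-solvable with accuracy $\alpha$ and complexity $N$* if some algorithm meets the following conditions.

- It uses at most $k\ge1$ adaptive queries and $k$ random bits.
- For every $P\in\mathcal P$ and every oracle, it returns $c$ with $R_P(c)\le\mathrm{opt}_P+\alpha$ with probability at least $2/3$.
- $\alpha,\tau\in(0,1]$ and $N\ge\max\{2,k,1/\tau,1/\alpha,\ln|\mathcal X|,\ln|\mathcal C|\}$.

All polynomials denoted by $\mathrm{poly}$ are universal.

**Formulations.** A formulation consists of a loss $f(w;x)$, a precision $\varepsilon>0$, and a decoder $\mathrm{dec}$ mapping each $w$ to a distribution over solutions. None of these depends on $P$. Let $F_P(w)=Pf(w;\cdot)$. The formulation has *accuracy $\alpha$* if, for all $P\in\mathcal P$, every $\varepsilon$-minimizer of $F_P$ satisfies $R_P(\mathrm{dec}(w))\le\mathrm{opt}_P+\alpha$.

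A loss on $\mathbb R^d$ is *$M$-regular* if
$$f(w;x)=f_0(w;x)+\tfrac\lambda2\|w\|^2,$$
where $d\le M$, $\lambda\in[1/M,M]$, and $|f_0|,\|\nabla f_0\|,\|\nabla^2f_0\|\le M$ everywhere.

**Definition 1.** A *KL formulation of size $M$* has an $M$-regular loss and precision $\varepsilon\ge1/M$. In addition, for some $\gamma\le M$ and $\kappa\ge1$,
$$F_P(w)-\min F_P\le\gamma^\kappa\|\nabla F_P(w)\|^\kappa+\varepsilon/2\qquad\text{for all }w\in\mathbb R^d,\ P\in\mathcal P.$$
It is an *exact PL formulation* if this holds with $\kappa=2$ and without the term $\varepsilon/2$.

The displayed inequality is the KL* condition of [MUABG24, Definition 1] with a reference point of excess loss $\varepsilon/2$.

**Large gradients.** A regular loss satisfies $\lambda\|w\|\le\|\nabla F_P(w)\|+M$ and $\min F_P\ge-M$. Hence, for any $g>0$,
$$\|\nabla F_P(w)\|\ge g\quad\Longrightarrow\quad\max\{F_P(w),\,F_P(w)-\min F_P\}\le\mathrm{poly}(M,1/g)\,\|\nabla F_P(w)\|^2.\tag{1}$$

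**Differential privacy.** An algorithm is $\rho$-zCDP if, for datasets differing in one point, the Rényi divergence of every order $p>1$ between its outputs is at most $\rho p$. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP, and these parameters add under adaptive composition [BS16].

## 3 KL Formulations from Statistical Queries

**Construction overview.** We start with a convex program in exponentially many variables, one for each possible query and each solution. We call these *atoms*. The query variables fit a model distribution to the data. Running the SQ algorithm on the model selects polynomially many *open* atoms. Either an open query exposes an error in the model, or an open solution is nearly optimal.

We store the variables in polynomial dimension using nearly orthogonal vectors. Every atom has a cubic activation, which suppresses interference. Open atoms also have a small linear activation, which makes them visible to the gradient. If an open atom can improve the convex program, the gradient is large. Otherwise, convexity and the homogeneity of the cubic bound the excess loss by the radial derivative.

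**Theorem 1.** *Suppose a problem is SQ-solvable with accuracy $\alpha$ and complexity $N$. There are a $\mathrm{poly}(N)$-regular loss, a decoder, and $\gamma=\mathrm{poly}(N)$ such that, for all $P\in\mathcal P$ and $w\in\mathbb R^d$,*
$$R_P(\mathrm{dec}(w))\le F_P(w)\le\mathrm{opt}_P+10\alpha+\gamma^2\|\nabla F_P(w)\|^2.\tag{2}$$
*If $S\sim P^n$ and $n\ge\mathrm{poly}(N)\log(2/\beta)$, then with probability at least $1-\beta$, (2) also holds for all $w$ with $S$ in place of $P$.*

Evaluating (2) at a minimizer gives $\mathrm{opt}_P\le\min F_P\le\mathrm{opt}_P+10\alpha$. Thus $\varepsilon=20\alpha$ gives a KL formulation of accuracy $30\alpha$.

**The gates.** Given a finite indexed family $\mathcal Q$ of queries, let $V=\mathcal Q\sqcup\mathcal C$ be the set of atoms. For $\theta\in\mathbb R^V$ define
$$h_\theta=\sum_{q\in\mathcal Q}\theta_q\,q,\qquad Q_\theta(x)\propto e^{h_\theta(x)}.$$
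The first and second partial derivatives of $Q_\theta q$ are covariances and third central moments. They are bounded in absolute value by $1$ and $8$, respectively.

**Lemma 1.** *There are a family $\mathcal Q$ containing every $\ell(c;\cdot)$, a number $\delta\le\alpha/4$, and functions $a_v(Q)\ge0$ for $v\in V$, with $\ln|V|,1/\delta\le\mathrm{poly}(N)$, satisfying the following. Call $v$ open at $Q$ if $a_v(Q)\ge1$. Let $\mathcal P^+$ be the set of distributions within $\delta$ of $\mathcal P$ in the pseudometric $\max_{q\in\mathcal Q}|Pq-P'q|$.*

1. *For every $P\in\mathcal P^+$ and every distribution $Q$, either some open query has $Pq-Qq\ge\tau/2$, or some open solution has $R_P(c)\le\mathrm{opt}_P+2\alpha$.*
2. *The map $\theta\mapsto(a_v(Q_\theta))_v$ from $\ell_1$ to $\ell_1$ and its first two derivatives are bounded by some $A$ with $1\le A\le\mathrm{poly}(N)$.*

The proof is in Appendix A.1. By Hoeffding's inequality and a union bound over $\mathcal Q$, a sample of the stated size is within $\delta$ of $P$ with probability at least $1-\beta$. It therefore suffices to prove (2) for all $P\in\mathcal P^+$.

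**The convex program.** Put $t(\theta)=\sum_{c\in\mathcal C}\theta_c$ and define
$$G(\theta;x)=\sum_c\theta_c\ell(c;x)+2\sqrt{\alpha^2+(t(\theta)-1)^2}+\alpha+\frac\alpha N\Big[\ln\Big(\frac1{|\mathcal X|}\sum_{x'}e^{h_\theta(x')}\Big)-h_\theta(x)\Big].\tag{3}$$
Let $G_P=PG$. This function is convex, with $\|\nabla G_P\|_\infty\le3$ and second partial derivatives at most $2N$ in absolute value. Direct calculation gives
$$G_P(0)\le4,\qquad G_P(e_c)=R_P(c)+3\alpha,\qquad\partial_qG_P(\theta)=\tfrac\alpha N(Q_\theta q-Pq).\tag{4}$$

For $\theta\ge0$, let $\bar\theta$ be the distribution $(\theta_c/t(\theta))_c$, or a fixed distribution if $t(\theta)=0$. The bracket in (3) is at least $-\ln|\mathcal X|\ge-N$. Also, $tR\ge R-|t-1|$ for $R\in[0,1]$. Therefore, for $\theta\ge0$,
$$G_P(\theta)\ge R_P(\bar\theta)+|t(\theta)-1|,\qquad\langle\nabla G_P(\theta),\theta\rangle\ge G_P(\theta)-G_P(0)\ge-4.\tag{5}$$

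**The embedding.** Fix $B\ge1$ and $\eta,\iota,\nu\in(0,1)$. Take unit vectors $\phi_v\in\mathbb R^d$ with $|\langle\phi_v,\phi_{v'}\rangle|\le\nu$ for $v\ne v'$. Random normalized sign vectors give such a family with $d=O(\nu^{-2}\ln|V|)$.

Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\sigma(u)=u^3\psi(u/\iota)$ and $s(u)=1/(1+e^{-u})$. Define
$$u_v=\langle w,\phi_v\rangle,\qquad y_v=\sigma(u_v),\qquad\theta_v(w)=y_v+\eta\,a_v(Q_y)\,s(u_v).$$
Then $\theta(w)\ge0$ and $\|\theta(w)-y\|_1\le\eta A$. Write $D_z$ for the derivative in direction $z$, and set
$$\omega_v=\sigma'(u_v)+\eta\,a_v(Q_y)\,s'(u_v)\ge0.$$

**Lemma 2.** *Suppose $\eta A\le1$ and $1/\nu\ge\lceil32B^2/\iota^2\rceil$. There is an absolute constant $C$ such that, whenever $\|w\|\le2B$,*
$$\|D_w\theta-3\theta\|_1\le C(\iota B^2+\eta AB^3),\tag{6}$$
$$\|D_{\phi_v}\theta-\omega_ve_v\|_1\le\eta A\omega_v+C\nu B^2\qquad\text{for all }v\in V.\tag{7}$$
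*On this ball, the map $\theta$ from $\ell_2$ to $\ell_1$ and its first two derivatives are bounded by $\mathrm{poly}(A,B,1/\iota)$.*

*Proof.* Any set of at most $1/\nu$ vectors $\phi_v$ has a Gram matrix of norm at most $2$. The sum of $u_v^2$ over such a set is thus at most $8B^2$. It follows that $I=\{v:u_v>\iota/2\}$ has fewer than $\lceil32B^2/\iota^2\rceil$ elements, and that $\sum_{v\in I}u_v^2\le8B^2$.

The function $\sigma$ and its derivatives vanish on $(-\infty,\iota/2]$. Everywhere,
$$0\le\sigma'(u)=O(u^2),\qquad|\sigma''(u)|=O(|u|),\qquad|u\sigma'(u)-3\sigma(u)|=O(\iota u^2).$$
Summing over $I$ gives
$$\|y\|_1=O(B^3),\qquad\sum_v\sigma'(u_v)=O(B^2),\qquad\sum_v|\sigma''(u_v)|=O(B^2/\iota).$$
The last claim of the lemma follows from these bounds, Lemma 1 and the chain rule.

Since $D_wu_v=u_v$, we have $\|D_wy-3y\|_1=O(\iota B^2)$. Since $0<s<1$ and $|us'(u)|\le1$, we have
$$\|D_w(\theta-y)\|_1\le\eta A(\|D_wy\|_1+1)=O(\eta AB^3).$$
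Together with $\|\theta-y\|_1\le\eta A$, these prove (6).

In direction $\phi_v$, the coordinate $u_v$ has derivative $1$, and every other $u_{v'}$ has derivative at most $\nu$ in absolute value. Thus $\|D_{\phi_v}y-\sigma'(u_v)e_v\|_1=O(\nu B^2)$. Differentiating the factors $s$ gives $\eta a_vs'(u_v)e_v$, up to an error of norm at most $\eta A\nu$. Differentiating the gates gives a vector of norm at most $\eta A\|D_{\phi_v}y\|_1\le\eta A\omega_v+O(\nu B^2)$. This proves (7). ∎

*Proof of Theorem 1.* Set
$$\zeta=\frac{\alpha\tau}{4N},\qquad\lambda=\frac{\zeta\sqrt\eta}{24},\qquad B=\sqrt{26/\lambda}.$$
Although $B$ grows as $\eta$ decreases, $\eta B^3=O(\zeta^{-3/2}\eta^{1/4})$. We can therefore choose $\eta$, then $\iota\le\sqrt\eta$, then $\nu$, each at least $1/\mathrm{poly}(N)$, so that Lemma 2 applies and
$$\eta A\le\zeta/6,\qquad3C(\iota B^2+\eta AB^3)\le\alpha,\qquad3C\nu B^2\le\lambda\sqrt\eta/2.\tag{8}$$

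Fix a smooth, concave, nondecreasing function $\pi$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. The map $\Pi(w)=B\pi(\|w\|/B)\,w/\|w\|$ fixes the ball of radius $B$ and takes values in the ball of radius $2B$. Its first two derivatives are bounded. Define
$$f(w;x)=G(\theta(\Pi(w));x)+\tfrac\lambda2\|w\|^2,\qquad\mathrm{dec}(w)=\overline{\theta(\Pi(w))}.$$
This loss is $\mathrm{poly}(N)$-regular by Lemma 2, and (5) gives the first inequality of (2). For the second, fix $P\in\mathcal P^+$ and drop the subscript. There are three cases.

*Case 1: $\|w\|>B$.* By concavity of $\pi$, we have $D_w\Pi(w)=b\,\Pi(w)$ for some $b\in[0,1]$. Apply (5), (6) and (8) at $\Pi(w)$, using $\|\nabla G\|_\infty\le3$. This gives
$$\langle\nabla F(w),w\rangle\ge-12-\alpha+\lambda\|w\|^2\ge\tfrac\lambda2\|w\|^2.$$
Hence $\|\nabla F(w)\|\ge\lambda B/2$, and (1) applies.

*Case 2: $\|w\|\le B$, and some atom $v$ open at $Q_y$ has $\partial_vG(\theta)\le-\zeta$.* By (7) and (8),
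$$\langle\nabla F(w),\phi_v\rangle\le-\tfrac\zeta2\omega_v+\lambda u_v+\tfrac12\lambda\sqrt\eta.$$
The first two terms sum to at most $-\lambda\sqrt\eta$:

- If $u_v\ge\sqrt\eta$, then $\omega_v\ge3u_v^2$, so $\zeta\omega_v/2\ge36\lambda u_v$.
- If $-1\le u_v<\sqrt\eta$, then $\omega_v\ge\eta s'(u_v)\ge\eta/6$, so $\zeta\omega_v/2\ge2\lambda\sqrt\eta$.
- If $u_v<-1$, then $\lambda u_v\le-\lambda$.

Hence $\|\nabla F(w)\|\ge\lambda\sqrt\eta/2$, and (1) applies again.

*Case 3: $\|w\|\le B$, and every open atom has $\partial_vG(\theta)>-\zeta$.* We have $|Q_\theta q-Q_yq|\le\eta A\le\tau/4$. By (4), no open query can then satisfy $Pq-Q_yq\ge\tau/2$. Lemma 1 supplies an open solution $c$ with $R(c)\le\mathrm{opt}+2\alpha$. Convexity, (4) and $\zeta\le\alpha$ give
$$G(\theta)-\langle\nabla G(\theta),\theta\rangle\le G(e_c)-\partial_cG(\theta)\le\mathrm{opt}+6\alpha.$$
Using (6), (8) and $G(\theta)\ge\mathrm{opt}$,
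$$\begin{aligned}\langle\nabla F(w),w\rangle&\ge3\langle\nabla G(\theta),\theta\rangle-\alpha+\lambda\|w\|^2\\&\ge3(G(\theta)-\mathrm{opt})-19\alpha+\lambda\|w\|^2\ \ge\ 2(F(w)-\mathrm{opt})-19\alpha.\end{aligned}$$
Consequently,
$$F(w)-\mathrm{opt}\le\tfrac{19}2\alpha+\tfrac B2\|\nabla F(w)\|\le10\alpha+\tfrac{B^2}{8\alpha}\|\nabla F(w)\|^2.$$
Taking $\gamma^2$ to be the largest coefficient from the three cases completes the proof. ∎

### 3.1 The Converse and Private Optimization

The following standard argument completes the characterization.

**Proposition 1.** *A problem with a KL formulation of size $M$ and accuracy $\alpha\le1/4$ is SQ-solvable with accuracy $4\alpha$ and complexity $\mathrm{poly}(M,1/\alpha,\ln|\mathcal X|,\ln|\mathcal C|)$.*

Since (2) is global, the usual private optimizer needs no special starting point.

**Corollary 1.** *In the setting of Theorem 1, fix any $w_0\in\mathbb R^d$. There is a $\rho$-zCDP implementation of noisy gradient descent with $T=\mathrm{poly}(N)\log(2+\|w_0\|)$ steps and the following guarantee. If $S\sim P^n$ with $P\in\mathcal P$ and*
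$$n\ge\mathrm{poly}(N)\big(\log(2/\beta)+\sqrt{T/\rho}\big),$$
*then with probability at least $1-\beta$ over $S$, $\ \mathbb E\,R_P(\mathrm{dec}(w_T))\le\mathrm{opt}_P+13\alpha$.*

Both proofs are in Appendix A.2.

## 4 The Exact PL Condition

Call a problem *$\Delta$-gapped* if there is a number $r\in[0,1]$ such that every $P\in\mathcal P$ has a solution $c_P$ with
$$R_P(c_P)\le r-2\Delta,\qquad R_P(c)\ge r+2\Delta\quad\text{for all }c\ne c_P.$$
This includes realizable learning of any class whose concepts are pairwise separated under the input distribution.

**Theorem 2.** *Suppose a problem is $\Delta$-gapped, and an SQ algorithm of complexity $N\ge1/\Delta$ finds $c_P$ with probability at least $2/3$. Then the problem has an exact PL formulation of size $\mathrm{poly}(N)$ and accuracy $0$, with a unique minimizer for each $P\in\mathcal P$. The same properties hold for the empirical loss with probability at least $1-\beta$ when $n\ge\mathrm{poly}(N)\log(2/\beta)$.*

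The loss of Theorem 1 will steer a new register toward the name of $c_P$. Once the data confirm that name, the original loss is switched off.

*Proof.* We may assume $|\mathcal C|\ge2$, so $\Delta\le1/4$. Apply Theorem 1 with $\alpha=\Delta/100$, obtaining $f=f_0+\frac\lambda2\|w\|^2$. Fix $P\in\mathcal P^+$. The gap still holds for $P$, with $\Delta$ in place of $2\Delta$. Write $c^*$ for its best solution.

Identify $\mathcal C$ with a subset of $\{\pm1\}^K$, where $K\le\mathrm{poly}(N)$. Let $z(w)=\sum_c\theta_c(\Pi(w))\,c$. If $\|\nabla F_P(w)\|\le\sqrt\alpha/\gamma$, then (2) and (5) show that $|t(\theta)-1|\le11\alpha$ and that $\bar\theta$ has mass at most $11\alpha/(2\Delta)$ outside $c^*$. Thus
$$\|\nabla F_P(w)\|\le\sqrt\alpha/\gamma\quad\Longrightarrow\quad c_j^*z_j(w)\ge\tfrac12\ \text{ for all }j.\tag{9}$$

For $b\in\mathbb R^K$, define
$$H_c(b)=\Big(\prod_j\psi(c_jb_j)\Big)\sum_j\tanh(c_jb_j),\qquad\Sigma(b)=1-\sum_{c\in\mathcal C}\prod_j\psi(c_jb_j/2).$$
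The function $H_c$ is supported inside the open orthant of $c$, and is nondecreasing in each $c_jb_j$. With $\tanh$ applied coordinatewise, set
$$\tilde f(w,b;x)=\sum_cH_c(b)\big(\ell(c;x)-r\big)+\Sigma(b)\Big[\eta_1f_0(w;x)-10\eta_2\langle\tanh b,z(w)\rangle\Big]+\frac{\eta_1\lambda}2\|w\|^2+\frac{\eta_2}2\|b\|^2.$$
Choose first $\eta_1$, and then $\eta_2\le\eta_1$, to be sufficiently small inverse polynomials. Terms with different $c$ have disjoint supports. Hence $\tilde f$ is $\mathrm{poly}(N)$-regular after a polynomial rescaling of $b$ that equalizes the two quadratic coefficients. We work before this rescaling.

Let $U_c(s)=\{b:c_jb_j\ge s\text{ for all }j\}$. We claim that $\|\nabla\tilde F_P\|\ge1/\mathrm{poly}(N)$ unless $b\in U_{c^*}(2)$.

*Case 1: $b\in U_c(1)\setminus U_c(2)$ for some $c\in\mathcal C$.* Pick $j$ with $1\le c_jb_j<2$. The first sum contributes at least $\Delta\,\mathrm{sech}^2(2)\ge\Delta/15$ in absolute value to $\partial_{b_j}\tilde F_P$. The other terms contribute at most $\eta_1\mathrm{poly}(N)\le\Delta/30$.

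*Case 2: $b\in U_c(2)$ for some $c\ne c^*$.* Here $\Sigma$ and its gradient vanish. The derivative with respect to $c_1b_1$ is at least $2\eta_2$.

*Case 3: $b$ belongs to no $U_c(1)$.* Then $\Sigma=1$ near $b$, so
$$\|\nabla_w\tilde F_P-\eta_1\nabla F_P(w)\|\le\eta_2\,\mathrm{poly}(N)\le\eta_1\sqrt\alpha/(2\gamma).$$
This proves the claim unless the hypothesis of (9) holds. If it does, choose $j$ minimizing $p=c_j^*b_j$. Then $p<1$.

Every term of the first sum has nonpositive derivative with respect to $p$. For $c^*$, the coefficient $R_P(c^*)-r$ is negative and $H_{c^*}$ is nondecreasing. For $c\ne c^*$, the term vanishes near $b$ unless $b$ is in the open orthant of $c$. In that event $p<0$, so $c_j=-c_j^*$. Then $H_c$ is nonincreasing in $p$, and its coefficient is positive. By (9),
$$\partial_p\tilde F_P\le\eta_2\big(p-5\,\mathrm{sech}^2p\big)\le-\eta_2.$$
This proves the claim.

By (1), the PL inequality holds outside $\mathbb R^d\times U_{c^*}(2)$. All global minimizers lie in this convex set, on which
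$$\tilde F_P=(R_P(c^*)-r)\sum_j\tanh(c_j^*b_j)+\frac{\eta_1\lambda}2\|w\|^2+\frac{\eta_2}2\|b\|^2.$$
This function is $\min\{\eta_1\lambda,\eta_2\}$-strongly convex there. Hence the minimizer is unique, and the PL inequality holds everywhere with some $\tilde\gamma=\mathrm{poly}(N)$.

The PL inequality implies that the excess loss is at least $1/(4\tilde\gamma^2)$ times the squared distance to the minimizer [KNS16, Appendix A]. Every $1/(4\tilde\gamma^2)$-minimizer therefore has $\mathrm{sign}(b)=c^*$. We decode to $\mathrm{sign}(b)$ when it belongs to $\mathcal C$, and arbitrarily otherwise. ∎

## 5 Lower Bound for Convex Formulations

**Definition 2.** A *convex formulation of size $M$* has a compact convex domain $\mathcal W\subset\mathbb R^d$, precision $\varepsilon\ge1/M$, and a loss that is convex for each example. It satisfies at least one of the following:

1. $0\le f\le1$ and $d\le M$;
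2. $f$ is $M$-Lipschitz and $\mathrm{diam}(\mathcal W)\le1$, with no restriction on $d$.

The decoder may output any randomized classifier. Neither the loss nor the decoder has to be efficiently computable.

**The hard class.** For $b,z\in\{\pm1\}^m$, let $\chi_b(z)=\prod_{j:b_j=-1}z_j$. A secret is a sequence $a=(a_1,\dots,a_m)$ of vectors in $\{\pm1\}^m$, and we set $a_0=(1,\dots,1)$. Inputs $(e,t,j,z,z',z'')$ are uniform on $[m]^3\times(\{\pm1\}^m)^3$. Their labels are
$$c_a=\begin{cases}\chi_{a_{t-1}}(z)\,a_{t,j}\,\max\{\chi_{a_m}(z'),\chi_{a_m}(z'')\},&e=1,\\ \chi_{a_m}(z),&e\ne1.\end{cases}$$
Let $P_a$ be the resulting distribution, with classification error as the cost. Knowing $a_{t-1}$ lets a learner read $a_t$. The maximum acts as label noise until $a_m$ is known.

**Theorem 3.** *The problem of learning $\{c_a\}$ has an exact PL formulation of size $\mathrm{poly}(m)$ and accuracy $0$. In contrast, fix any convex formulation of size $M\le2^{m/25}$. For all but a $2^{-\Omega(m)}$ fraction of secrets, $F_{P_a}$ has an $\varepsilon$-minimizer whose decoded classifier has error at least $1/2-1/m$.*

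By averaging, the lower bound also covers randomly chosen formulations. Its exponent is optimal up to a constant, since one variable per input gives a linear formulation of size $2^{O(m)}$.

The proof rests on a general fact. If the data density is within a constant factor of a known density, any convex risk can be minimized in logarithmically many adaptive rounds. The hard class requires about $m$ rounds.

We first reduce to smooth losses. The proof is in Appendix B.

**Lemma 3.** *For a convex formulation of size $M$, set $L=128M^5$. After an affine change of coordinates, there are a compact convex set $\mathcal W'\subseteq\mathcal W$ of diameter at most $1$ and convex $L$-smooth losses with gradients bounded by $L$ on $\mathcal W'$, with the following property. For every distribution, each $1/(2M)$-minimizer of the new risk over $\mathcal W'$ is an $\varepsilon$-minimizer of the original risk.*

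**Lemma 4.** *For these smooth losses, let $F_0$ and $F$ be the risks under two distributions, where the second has density in $[1/2,3/2]$ relative to the first. Let*
$$D(u,w)=F_0(u)-F_0(w)-\langle\nabla F_0(w),u-w\rangle.$$
*Given $w_0\in\mathcal W'$ and arbitrary vectors $\widehat\nabla_r$, choose*
$$w_{r+1}\in\operatorname*{argmin}_{w\in\mathcal W'}\ \langle\widehat\nabla_r,w\rangle+\tfrac32D(w,w_r).$$
*Then, for $T\ge1$,*
$$F(w_T)-\min_{\mathcal W'}F\le(2/3)^TL+\sum_{r<T}\|\widehat\nabla_r-\nabla F(w_r)\|.$$

*Proof.* Each example has a convex loss, so $\frac32F_0-F$ and $F-\frac12F_0$ are convex. Let $u$ minimize $F$ on $\mathcal W'$. These two convexity statements and the optimality condition for $w_{r+1}$ give
$$\begin{aligned}F(w_{r+1})&\le F(w_r)+\langle\nabla F(w_r),w_{r+1}-w_r\rangle+\tfrac32D(w_{r+1},w_r),\\
F(u)&\ge F(w_r)+\langle\nabla F(w_r),u-w_r\rangle+\tfrac12D(u,w_r),\\
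\langle\widehat\nabla_r,w_{r+1}-u\rangle&\le\tfrac32\big[D(u,w_r)-D(u,w_{r+1})-D(w_{r+1},w_r)\big].\end{aligned}$$
Combining them and using the diameter bound,
$$0\le F(w_{r+1})-F(u)\le D(u,w_r)-\tfrac32D(u,w_{r+1})+\|\widehat\nabla_r-\nabla F(w_r)\|.$$
Iterating, with $D\ge0$ and $D(u,w_0)\le L/2$, proves the lemma. ∎

*Proof of Theorem 3.* The maximum in $c_a$ equals $1$ with probability at least $3/4$. Given $a_{t-1}$, query the label times $\chi_{a_{t-1}}(z)$ on the inputs beginning with $(1,t,j)$. Its expectation has sign $a_{t,j}$ and magnitude at least $1/(2m^3)$. Thus $m^2$ queries of tolerance $1/(4m^3)$ recover $a$.

If two secrets first differ at level $t$, in a coordinate $j$, their concepts disagree on at least half of the inputs beginning with $(1,t,j)$. The problem is therefore $1/(8m^3)$-gapped, and Theorem 2 gives the first assertion.

For the lower bound, take $m\ge2$, apply Lemma 3, and draw $a$ uniformly. For a function $g$ from inputs to $[-1,1]$, let $F_g$ be the risk when the label has conditional mean $g$. Then
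$$\nabla F_g(w)=\nabla F_0(w)+\mathbb E_{\mathrm{in}}[g\Psi_w].$$
Here the expectation is over the input, and $\Psi_w$ is half the difference of the loss gradients at labels $+1$ and $-1$. In particular, $\|\Psi_w\|\le L$.

Let $g_t$ equal $\frac12\chi_{a_{t-1}}(z)a_{t,j}$ on inputs with $e=1$ and level $t$, and zero elsewhere. Put $g=\sum_tg_t$ and $g_*=c_a-g$. Then $|g|\le1/2$ and $|g_*|\le3/2$. With all other blocks of the secret fixed, two orthogonality properties hold.

- The functions $g_t$ for distinct values of $a_{t-1}$ are orthogonal.
- The functions $g_*$ for distinct values of $a_m$ are orthogonal. On $e\ne1$ they are distinct characters of $z$. On $e=1$, the identity $\max\{p,q\}=\frac12(1+p+q-pq)$ for signs $p,q$ shows that their Fourier supports in $(z',z'')$ are disjoint.

Suppose $w$ depends only on $a_1,\dots,a_r$, where $r<m$. Bessel's inequality, applied coordinatewise, and Jensen's inequality give
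$$\mathbb E_a\big\|\mathbb E_{\mathrm{in}}[g_t\Psi_w]\big\|\le2^{-m/2}L\quad(t\ge r+2),\qquad\mathbb E_a\big\|\mathbb E_{\mathrm{in}}[g_*\Psi_w]\big\|\le\tfrac32\,2^{-m/2}L.\tag{10}$$

Since $|g|\le1/2$, Lemma 4 applies to $F_g$ and $F_0$. Use a fixed $w_0$, a fixed tie-breaking rule, and
$$\widehat\nabla_r=\nabla F_{g_1+\dots+g_{r+1}}(w_r).$$
By induction, $w_r$ depends only on $a_1,\dots,a_r$. For $\bar w=w_{m-1}$, (10) gives
$$\mathbb E_a\big[F_g(\bar w)-\min F_g\big]\le L\big((2/3)^{m-1}+m^22^{-m/2}\big)\le2m^2L\,2^{-m/2}.$$

We now pass from $g$ to the true labels. Let $\Gamma=\max_{u\in\mathcal W'}\langle\nabla F_g(\bar w),\bar w-u\rangle$, which lies in $[0,L]$. Moving a fraction $\Gamma/L$ toward a maximizing $u$ decreases $F_g$ by at least $\Gamma^2/(2L)$. Hence $\mathbb E_a\Gamma\le2mL\,2^{-m/4}$. Convexity and (10) imply
$$\mathbb E_a\big[F_{c_a}(\bar w)-\min F_{c_a}\big]\le\mathbb E_a\Big[\Gamma+\big\|\mathbb E_{\mathrm{in}}[g_*\Psi_{\bar w}]\big\|\Big]\le3mL\,2^{-m/4}.$$
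By Markov's inequality and Lemma 3, $\bar w$ is an $\varepsilon$-minimizer of the original risk except with probability at most
$$768\,mM^62^{-m/4}\le768\,m\,2^{-m/100}.$$

However, $\bar w$ is independent of $a_m$. Let $h\in[-1,1]$ be the mean prediction of $\mathrm{dec}(\bar w)$, and let $Z=\mathbb E_{\mathrm{in}}[\mathbf 1_{e\ne1}\,h\,\chi_{a_m}(z)]$. Bessel's inequality gives $\mathbb E_aZ^2\le2^{-m}$, so $|Z|\le1/m$ except with probability at most $m^22^{-m}$. The classification error is then at least $\frac12(1-1/m)-\frac12Z\ge\frac12-\frac1m$. ∎

## References

- **[ABM22]** E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT 2022.
- **[AKMSS21]** E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS 2021.
- **[BBT17]** H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.
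- **[BCR26]** N. Boumal, C. Criscitiello, Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972.
- **[BDMN05]** A. Blum, C. Dwork, F. McSherry, K. Nissim. Practical privacy: the SuLQ framework. PODS 2005.
- **[BES02]** S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.
- **[BFKV98]** A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
- **[BLR13]** A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. JACM, 2013.
- **[BS16]** M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- **[CMW25]** B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. STOC 2025.
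- **[DeV07]** R. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity, 2007.
- **[Fel12]** V. Feldman. A complete characterization of statistical query learning with applications to evolvability. JCSS, 2012.
- **[Fel17]** V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
- **[FGV17]** V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA 2017.
- **[FWBH26]** Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.
- **[GS99]** V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.
- **[HR10]** M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- **[HV17]** B. Haeffele, R. Vidal. Global optimality in neural network training. CVPR 2017.
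- **[HXBBM20]** H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML 2020.
- **[ILPS22]** R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
- **[Kea98]** M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- **[KLNRS11]** S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- **[KMS20]** P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT 2020.
- **[KNS16]** H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD 2016.
- **[LFN18]** H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.
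- **[LUW24]** A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. arXiv:2402.11173.
- **[MUABG24]** M. Menart, E. Ullah, R. Arora, R. Bassily, C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. arXiv:2311.13447.
- **[WYX17]** D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited: faster and more general. NeurIPS 2017.

## Appendix A: Missing Proofs from Section 3

### A.1 Proof of Lemma 1

We may assume that the algorithm makes exactly $k$ queries and returns a solution on every sequence of answers. Set
$$\xi=\min\{\tau,\alpha\}/4,\qquad\mu=1/(24k),\qquad\delta=\mu\xi.$$
Let $\mathcal Q$ contain the functions $\ell(c;\cdot)$, together with $\pm q$ for every query $q$ reached using some random string and answers in $\xi\mathbb Z\cap[-2,2]$. Then $\ln|\mathcal Q|\le\mathrm{poly}(N)$.

**Random seeds.** A seed consists of the algorithm's random string and independent uniform shifts $s_1,\dots,s_k\in[0,1)$. Its *run on $Q$* answers the $i$th query by $\xi\lfloor Qq_i/\xi+s_i\rfloor$, which is within $\xi$ of $Qq_i$. Call the seed *good for $(P,Q)$* if both of the following hold.

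1. Every $Qq_i/\xi+s_i$ is at distance at least $2\mu$ from $\mathbb Z$.
2. Some answer differs from $Pq_i$ by more than $\tau$, or the output has excess risk at most $\alpha$ under $P$.

Fix $P\in\mathcal P$ and $Q$. Since $s_i$ is independent of $q_i$, the first property fails with probability at most $4\mu k=1/6$.

For the second property, fix the shifts. Consider the oracle that gives the rounded answer when it is valid for $P$, and gives $Pq_i$ otherwise. If the second property fails, the algorithm fails against this valid oracle. That happens with probability at most $1/3$. A seed is therefore good with probability at least $1/2$.

**A fixed list of seeds.** By Hoeffding's inequality, every distribution is within $\delta/2$ on $\mathcal Q$ of an empirical distribution on $O(\delta^{-2}\ln(2|\mathcal Q|))$ points. Thus all distributions can be partitioned into $E\le e^{\mathrm{poly}(N)}$ cells of diameter at most $\delta$. Choose one representative per cell, taking it from $\mathcal P$ whenever possible.

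By a union bound, some list of $J=\lceil2\log_2E\rceil+1$ seeds contains a good seed for every pair of representatives $(P',Q')$ with $P'\in\mathcal P$. Fix this list.

**Smooth gates.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $[\mu/2,1-\mu/2]$, and equal to $1$ on $[\mu,1-\mu]$. Its first two derivatives can be taken to be $O(\mu^{-2})$. For each listed seed and each sequence of grid answers $\xi z_1,\dots,\xi z_k$, with resulting queries $q_1,\dots,q_k$, form the weight
$$\prod_{i=1}^k\varphi(Qq_i/\xi+s_i-z_i).$$
Define $a_v(Q)$ as the sum of these weights over the transcripts in which $v$ is the output or one of the $\pm q_i$.

For a fixed seed, distinct transcripts have weights with disjoint supports. Indeed, at their first different answer they ask the same query, and the corresponding translates of $\varphi$ have disjoint supports. So at most $J$ weights are active at any point, and each contributes to at most $2k+1$ atoms. The derivative bounds for $\varphi$ and $Q_\theta q$ now give part 2.

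For part 1, take representatives $P'\in\mathcal P$ within $2\delta$ of $P$ and $Q'$ within $\delta$ of $Q$. Choose a listed seed that is good for $(P',Q')$. Since $\delta/\xi=\mu$, its runs on $Q$ and $Q'$ coincide, and this transcript has weight $1$ at $Q$. All of its atoms are therefore open.

If one of its answers is invalid for $P'$, then $|Pq_i-Qq_i|>\tau-\xi-2\delta\ge\tau/2$, and we take $q_i$ or $-q_i$. Otherwise its output has excess risk at most $\alpha+4\delta\le2\alpha$ under $P$. ∎

### A.2 Proofs of Proposition 1 and Corollary 1

An $M$-regular loss is $L_1$-smooth with $L_1=2M$. For any vector $\widehat\nabla$,
$$F(w-\widehat\nabla/L_1)\le F(w)-\frac{\|\nabla F(w)\|^2-\|\widehat\nabla-\nabla F(w)\|^2}{2L_1}.\tag{11}$$

*Proof of Proposition 1.* Let $g=\min\{1,\varepsilon/2\}/M$. Using $d$ queries of inverse polynomial tolerance, we can estimate a gradient to error $g/4$. Start at $0$ and take the steps in (11) until $\|\widehat\nabla\|\le3g/4$.

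Each step decreases $F$ by at least $3g^2/(32L_1)$, and $F(0)-\min F\le2M$. We therefore stop after $\mathrm{poly}(M)$ steps. The final gradient has norm at most $g$, so the final point $w$ is an $\varepsilon$-minimizer.

By Markov's inequality, a draw from $\mathrm{dec}(w)$ has excess risk at most $4\alpha$ with probability at least $3/4$. Approximating this draw to total variation $1/12$ takes $O(1+\log|\mathcal C|)$ random bits. ∎

*Proof of Corollary 1.* We follow the standard analysis of noisy gradient descent [WYX17]. Use step size $1/L_1$, and add Gaussian noise of variance $\sigma^2=2M^2T/(n^2\rho)$ to each gradient coordinate. Each gradient has sensitivity at most $2M/n$, so the algorithm is $\rho$-zCDP.

Suppose $S$ is within $\delta$ of $P$ on $\mathcal Q$, and assume without loss of generality that $\gamma\ge1$. Let $\Phi_t=\mathbb EF_S(w_t)-\mathrm{opt}_S-10\alpha$. By (2) and (11),
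$$\Phi_{t+1}\le\Big(1-\frac1{2\gamma^2L_1}\Big)\Phi_t+\frac{d\sigma^2}{2L_1}.$$
For the stated $T$ and $n$, this gives
$$\Phi_T\le e^{-T/(2\gamma^2L_1)}F_S(w_0)+\gamma^2d\sigma^2\le2\alpha.$$
The first inequality of (2) bounds the expected excess empirical risk of the decoded solution by $12\alpha$. Passing from $S$ to $P$ adds at most $2\delta\le\alpha$. ∎

## Appendix B: Proof of Lemma 3

We may take $\varepsilon=1/M$. In the Lipschitz case, let $\mathcal W'=\mathcal W$.

In the bounded case, work in the affine hull of $\mathcal W$. By John's theorem, we may assume that $\mathcal W$ lies between the centered balls of radii $1/(2d)$ and $1/2$. Set $\mathcal W'=(1-\varepsilon/4)\mathcal W$. By convexity, this increases the infimum of any risk by at most $\varepsilon/4$. Every point of $\mathcal W'$ is the center of a ball of radius $\varepsilon/(8d)$ inside $\mathcal W$, so subgradients there have norm at most $8M^2$.

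In both cases the losses are $8M^2$-Lipschitz on $\mathcal W'$. Replace them by their Moreau envelopes
$$\min_{u\in\mathcal W'}\Big\{f(u;x)+\tfrac L2\|w-u\|^2\Big\}.$$
These are convex and $L$-smooth. On $\mathcal W'$ their gradients have norm at most $L$, and they lie below $f$ by at most $(8M^2)^2/(2L)=\varepsilon/4$. An $\varepsilon/2$-minimizer of the new risk is therefore an $\varepsilon$-minimizer of the original one. ∎

## Appendix C: Efficient Evaluation for a Fixed Marginal

**Proposition 2.** *Suppose examples are inputs with binary labels, and all $P\in\mathcal P$ share one input marginal. Suppose also that the SQ algorithm, its queries, $\ell$, and membership in $\mathcal C$ are computable in time $\mathrm{poly}(N)$. Then the losses in Theorems 1 and 2 can be chosen so that their values and gradients take $\mathrm{poly}(N)$ operations to compute, given a fixed table of polynomial size. Arithmetic and evaluations of fixed scalar functions count as single operations.*

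*Proof.* We modify the two parts of the construction that involve exponentially many terms.

*The partition function.* Let $\Theta=\mathrm{poly}(N)$ bound $\|\theta(\Pi(w))\|_1$. Consider the functions $z\mapsto\max_{y=\pm1}h_\theta(z,y)$ with $\|\theta\|_1\le\Theta$. By the finite-class Rademacher bound and contraction, their averages over $n_0$ independent inputs deviate from their means by
$$O\big(\Theta\sqrt{\ln(2|\mathcal Q|/\beta)/n_0}\big),$$
uniformly, with probability at least $1-\beta$. Fix a multiset $Z_0$ of polynomial size for which this deviation is at most $1/2$.

In (3) and in the definition of $Q_\theta$, replace the uniform measure on $\mathcal X$ by the uniform measure on $Z_0\times\{\pm1\}$. By Jensen's inequality, the new log-partition function is at least the $Z_0$-average of $\max_yh_\theta$ minus $\ln2$. The expected bracket in (3) is therefore at least $-1-\ln2\ge-N$. This holds for every $P\in\mathcal P$, and with probability at least $1-\beta$ for a sample of size $\mathrm{poly}(N)\log(2/\beta)$.

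Thus (5) holds at every point where it was used. Part 1 of Lemma 1 holds for all distributions $Q$, and the derivative bounds do not depend on the reference measure. The proofs of both theorems are otherwise unchanged.

*The active atoms.* Name each atom by its transcript or solution, using $K=\mathrm{poly}(N)$ bits. View this name as a polynomial of degree at most $K$ over a prime field $\mathbb F_p$. Following [DeV07], let $\phi_v\in\mathbb R^{p^2}$ be the normalized indicator of its graph. Distinct vectors have inner product at most $K/p$. Put $\Lambda=64B^2/\iota^2$, and choose a polynomially large prime $p>\max\{K/\nu,K\Lambda^3\}$.

If $\|w\|\le2B$, at most $\Lambda p$ coordinates of $w$ exceed $\iota/(4\sqrt p)$. If $\langle w,\phi_v\rangle>\iota/2$, these coordinates contribute more than $\iota/4$ to the inner product. By Cauchy–Schwarz, more than $p/\Lambda$ of them lie on the graph of $v$.

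Given $n'$ points in $\mathbb F_p^2$, the algorithm of [GS99] lists in polynomial time all polynomials of degree at most $K$ passing through more than $\sqrt{Kn'}$ of them. Since $p/\Lambda>\sqrt{K\Lambda p}$, it finds every atom with $\sigma(u_v)\ne0$.

We can now compute the model distribution on $Z_0\times\{\pm1\}$ and follow one transcript per seed to obtain all nonzero gates. In Theorem 2, only the term $c=\mathrm{sign}(b)$ can be nonzero. Gradients follow by the chain rule. ∎
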